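# The Price of Predicting All Initial Segments by One Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_0\subseteq U_1\subseteq\dots$ be classes of functions such that $U_d$, taken alone, can be predicted with $d$ errors. We determine how many errors a single strategy needs on $U_d$, in the worst case over such hierarchies. For infinitely many $d$, it is enough to add an arbitrarily slowly growing term to $d$. For all $d$, the optimal bound for deterministic strategies is
$$2d+(1+o(1))\sqrt{2d\ln d}.$$
For probabilistic strategies on 0-1 valued functions it is half of this. We also find the exact worst-case trade-off between the two kinds of bounds for deterministic strategies: the lower limit $\alpha$ and the upper limit $\beta$ of the ratio of errors to $d$ are constrained by $1/\alpha+1/\beta\le1$.

The results hold when the arguments come in the natural order, and also when they come in arbitrary order, where $d$ bounds the Littlestone dimension. In the natural order, the lower bounds hold on the initial segments of one recursively enumerable class of total recursive functions. Recursive strategies attain the deterministic upper bounds for every one-to-one enumeration whose initial segments need unboundedly many errors.

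## 1 Introduction

### 1.1 Kolmogorov complexity

There are incompressible words of every length, but no infinite sequence is incompressible at all lengths. Martin-Löf [17] showed that if $g$ is recursive and $\sum 2^{-g(n)}$ diverges, then every sequence has infinitely many prefixes of complexity at most $n-g(n)$, where $n$ is the length. The proof covers all sequences by prefixes that are unusually simple.

The same effect occurs in the prediction of recursively enumerable classes. Any $n$ functions can be predicted with $\log_2 n$ errors. Bārzdiņš and Freivalds [2] found one strategy that makes $\log_2 n+O(\log\log n)$ errors on the first $n$ functions of a numbering, for all $n$. Martin-Löf's theorem shows that the second term cannot be removed (see [11]).

Ambainis et al. [1] wanted to understand gaps of this kind between bounds *for all* initial segments and bounds *for infinitely many* of them. They measured a segment by its number of distinct functions instead of its number of indices, and found that a gap persists. Their lower bounds exploit the inability of a recursive strategy to recognize repetitions.

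### 1.2 Inductive Inference

Neither way of counting tells us how hard a given segment is, since a very long segment may be predictable with one error. The size of a segment is therefore the wrong benchmark for the question behind the gap: *how much worse must one strategy for all segments be than the best strategy for each?*

Here a segment is measured by the least number $d$ of errors with which it can be predicted. This measure also makes sense for infinite classes, so we consider arbitrary hierarchies $U_0\subseteq U_1\subseteq\dots$ in which $U_d$ can be predicted with $d$ errors. The optimal worst-case bounds are as follows, where $g$ is any unbounded nonnegative function.

| Strategies | For infinitely many $d$ | For all $d$ |
|---|---|---|
| deterministic | at most $d+g(d)$ | $2d+\sqrt{2d\,(\ln d\pm O(\ln\ln d))}$ |
| probabilistic, 0-1 values | at most $d+g(d)$ | $d+(1+o(1))\sqrt{\tfrac12 d\ln d}$ |

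The bounds for infinitely many $d$ are easy (Theorem 4). The bounds for all $d$ are Theorems 6, 13 and 15. Thus the price of serving all segments, which is a lower order term when functions are counted, is in fact a factor of two for deterministic strategies. It is not caused by noncomputability, because our lower bounds apply to all strategies.

Theorem 14 finds the second term when only the levels $d=\lfloor j^a\rfloor$ matter. Its coefficient stays the same for $1\le a\le2$ and decreases for $a>2$. Theorem 16 gives the trade-off $1/\alpha+1/\beta\le1$. In particular, on some hierarchy a deterministic strategy that is asymptotically optimal for infinitely many $d$ must be worse than optimal by an unbounded factor for other $d$.

**Earlier work.** For arguments in arbitrary order, the optimal number of errors on one class of 0-1 valued functions is its Littlestone dimension [14]. Lu [16] showed that an error bound depending on the target exists exactly for countable unions of classes of finite dimension. These are the unions of our hierarchies.

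The weighted majority algorithm [15] gives $O(d)$ errors on $U_d$. Tuned weighting methods [4, 5, 12, 20] give $2d+O(\sqrt{d\ln d})$. Our upper bounds use these methods, together with the observation that $d$ need only be specified up to about $\sqrt d$. The same saving is familiar from two-part codes [18]. Unequal guarantees against different experts or models are studied in [10, 13].

The main new part is the lower bound. The known lower bounds for prediction with expert advice [4, 5, 9, 15] use unrelated experts, whose union is harder than each of them. In a hierarchy the union of the first levels is itself a level, and a strategy can deal with all of them by following the highest one. I know of no earlier sharp bound for nested classes.

The proof is again a covering argument. First, about $\sqrt d$ predictors are arranged so that on every word of length about $2d$ one of them is unusually successful. A doubling argument then turns this temporary success into a word that is too long for its level. Finally, we show that placing the predictors in a nested family costs almost nothing.

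## 2 Technical Preliminaries

We consider functions from a set $X$ to $\mathbb N=\{0,1,\dots\}$. For binary words, $|\sigma|$ is the length of $\sigma$, and $\rho\preceq\sigma$ means that $\rho$ is a prefix of $\sigma$.

**Definition 1.** A *strategy* maps a finite sequence of examples $(x,f(x))$ and a further argument to a prediction of the value at that argument. There are two protocols.

1. In the *natural order*, $X=\mathbb N$ and the arguments are $0,1,2,\dots$.
2. In *arbitrary order*, any sequence of arguments may be presented.

For a class $V$, let $F(V)$ be the supremum of the number of errors of $F$ over all $f\in V$ and all permitted sequences of arguments. Put $L(V)=\min_F F(V)$.

Strategies need not be recursive unless this is stated. The natural order is the NV-identification of [1], except that $f(0)$ is also predicted. A statement that names no protocol holds for each of the two.

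**Definition 2.** A *hierarchy* is a sequence $U_0\subseteq U_1\subseteq\dots$ together with strategies $A_d$ such that $A_d(U_d)\le d$. It is *effective* if $X=\mathbb N$ and the $A_d$ are total recursive, uniformly in $d$.

An *enumerated class* $(U,\tau)$ is a class $U=\{\tau_1,\tau_2,\dots\}$ such that $\tau_i(x)$ is a total recursive function of $i$ and $x$. For enumerated classes we use the natural order. If $V$ consists of the first $n$ distinct functions, we write $F_\tau(n)=F(V)$ and $L_\tau(n)=L(V)$.

**Lemma 3.** *Suppose that $L_\tau$ is unbounded, and let $U_d$ be the longest initial segment with $L(U_d)\le d$. Then $L(U_d)=d$. If $\tau$ is one-to-one, the $U_d$ form an effective hierarchy.*

*Proof.* We have $L_\tau(1)=0$. Also $L_\tau(n+1)\le L_\tau(n)+1$, since a strategy can follow the added function until its first error. This gives $L(U_d)=d$.

If $\tau$ is one-to-one, we can compute a length at which $\tau_1,\dots,\tau_n$ have distinct prefixes. No errors are needed beyond this length. A finite search therefore finds $L_\tau(n)$ and an optimal strategy. ∎

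Since $F_\tau(n)\le F(U_{L_\tau(n)})$, upper bounds for hierarchies apply to enumerated classes. The bound for infinitely many levels follows from identification by enumeration.

**Theorem 4.** *Let $g:\mathbb N\to\mathbb N$ be unbounded. Every hierarchy has a strategy $F$ with $F(U_d)\le d+g(d)$ for infinitely many $d$. If the hierarchy is effective and $g$ is recursive, then $F$ is recursive.*

*Proof.* Choose $d_1<d_2<\dots$ with $g(d_j)\ge\sum_{i<j}(d_i+1)$. Follow $A_{d_j}$, where $j$ is least such that $A_{d_j}$ has made at most $d_j$ errors so far. On $U_{d_j}$, following $A_{d_i}$ costs at most $d_i+1$ errors for each $i<j$, and following $A_{d_j}$ costs at most $d_j$. ∎

**Definition 5.** For 0-1 valued functions, a *probabilistic strategy* outputs the probability $p\in[0,1]$ with which it predicts 1. Its *loss* on the value $y$ is $|p-y|$. Now $F(V)$ denotes the supremum of the total loss, that is, of the expected number of errors. In a *probabilistic hierarchy* the $A_d$ may be probabilistic.

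Theorem 4 holds for probabilistic hierarchies, with losses in place of errors and without the claim about recursiveness. Rounding $p$ gives a deterministic strategy whose number of errors is at most twice the loss. Hence a deterministic lower bound, divided by two, is a probabilistic lower bound.

## 3 Lower Bounds

**Theorem 6.** *There is a hierarchy of finite classes of 0-1 valued functions with the following property. For every strategy $F$ and every sufficiently large $D$, some $d\in[D,5D\ln D]$ satisfies*
$$F(U_d)>2d+\sqrt{2d\,(\ln d-24\ln\ln d)}.$$
*In the natural order, the $U_d$ are initial segments of a one-to-one enumerated class.*

We build the hierarchy from finite pieces. A *tree* will be a finite prefix-closed set of binary words in which every inner node has two children.

**Definition 7.** A *trap* is a tree in which each leaf $\sigma$ has a *level* $d(\sigma)\ge1$ and a 0-1 valued function $h_\sigma$ on the inner nodes, such that:

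1. $h_\sigma(\rho)=y$ whenever $\rho y\preceq\sigma$;
2. for every $d\ge1$, the class $\{h_\sigma: d(\sigma)\le d\}$ can be predicted in arbitrary order with at most $d-1$ errors.

**Lemma 8.** *Let $\Gamma_0,\Gamma_1,\dots$ be traps whose least levels tend to infinity. There is a hierarchy of finite classes of 0-1 valued functions such that, for every strategy $F$, each $\Gamma_i$ has a leaf $\sigma$ with $F(U_{d(\sigma)})\ge|\sigma|$.*

*Suppose also that the traps are computable from $i$, and that their least levels tend to infinity effectively. Then, in the natural order, the $U_d$ are initial segments of a one-to-one enumerated class.*

*Proof.* For arbitrary order, let $X$ be the disjoint union of the sets of inner nodes. Extend each $h_\sigma$ by 0 outside its own trap, and let $U_d$ contain the functions of level at most $d$. The strategy $A_d$ predicts 0 until its first error, which identifies the trap. From then on it predicts 0 outside this trap and uses condition 2 inside it.

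For the natural order, let $U_d$ contain the sequences $0^i1\sigma0^\infty$, where $\sigma$ is a leaf of $\Gamma_i$ of level at most $d$. The strategy $A_d$ predicts 0 until its first error, which reveals $i$. It then applies the strategy of condition 2 to the successive prefixes of $\sigma$. After reaching a leaf it predicts 0. All these sequences are distinct. Under the additional assumptions they can be listed effectively in order of level.

In either protocol, descend from the root of $\Gamma_i$, always taking a bit that $F$ does not predict. If the descent ends at $\sigma$, then $F$ makes at least $|\sigma|$ errors on the corresponding function. ∎

An *adviser* is a map that assigns to a binary word a prediction of the next bit. The next lemma will verify condition 2. It says that several advisers are hardly more expensive than the worst of them, if the numbers of errors they can still make are far apart at every node.

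**Lemma 9.** *Let $\mathcal B$ be a set of $M$ positive integers, with an adviser $P_c$ for each $c\in\mathcal B$, and let $H$ be a positive integer. Let each leaf of a tree have an owner in $\mathcal B$. Call $c$ present at $\rho$ if it owns a leaf extending $\rho$. Suppose that integers $r_c(\rho)$ are given wherever $c$ is present, and that:*

- *(R1) $0\le r_c(\rho)\le c$;*
- *(R2) $r_c(\rho y)\le r_c(\rho)$, with strict inequality if $y\ne P_c(\rho)$;*
- *(R3) $|r_c(\rho)-r_{c'}(\rho)|\ge H$ if $c\ne c'$ are both present at $\rho$.*

*For a leaf $\sigma$ with owner $c$, put $h_\sigma(\rho)=y$ if $\rho y\preceq\sigma$, and $h_\sigma(\rho)=P_c(\rho)$ at all other inner nodes. Then the functions whose owners are at most $b$ can be predicted in arbitrary order with at most*
$$b+(b/H+1)(1+\log_2M)$$
*errors.*

*Proof.* For each $c\in\mathcal B$ with $c\le b$ we run an auxiliary strategy. It stores a word $\pi_c$, initially empty, and a counter $q_c$, initially $c$. On the argument $\rho$ it predicts $y$ if $\rho y\preceq\pi_c$, and otherwise it predicts $P_c(\rho)$. Define
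$$q'_c=\begin{cases}r_c(\rho)-1,&\text{if } q_c>-\infty,\ \pi_c\preceq\rho,\text{ and $c$ is present at }\rho,\\ -\infty,&\text{otherwise.}\end{cases}$$
If its prediction differs from the true value $y$, it sets $q_c:=q'_c$ and $\pi_c:=\rho y$.

These counters have three properties.

(a) A finite $q'_c$ is at most $q_c-1$. Before the first update this follows from (R1). Later we have $\pi_c=\rho_0y_0$ with $y_0\ne P_c(\rho_0)$ and $q_c=r_c(\rho_0)-1$. Then (R2) gives $r_c(\rho)\le q_c$.

(b) The finite numbers $q'_c$ are at least $H$ apart, by (R3).

(c) If the target is $h_\sigma$ and $c$ owns $\sigma$, then always $\pi_c\preceq\sigma$ and $q_c\ge0$. Indeed, this auxiliary strategy cannot err at a proper prefix of $\pi_c$, nor at a node off the path to $\sigma$. An error therefore has $\pi_c\preceq\rho$ and $\rho y\preceq\sigma$, and then $q'_c\ge r_c(\rho y)\ge0$.

Let $q=\max_c q_c$. It never increases, and it stays in $[0,b]$. Put $u=H\lfloor q/H\rfloor$, and call $c$ a *leader* if $q_c\ge u$. By (a) and (b), at most one leader has $q'_c\ge u$.

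If there is only one leader, our strategy follows it. Each error of this kind decreases $q$, so there are at most $b$ of them.

If there are $n\ge2$ leaders, we set one aside, choosing the one with $q'_c\ge u$ if it exists. We follow the majority of the other $n-1$. After an error, at least half of these have counters below $u$. While $u$ is unchanged no new leaders appear, so there are at most $1+\log_2M$ such errors for each value of $u$. Finally, $u$ takes at most $b/H+1$ values. ∎

The *lead* of an adviser on a word is the number of its correct predictions minus the number of its errors. Let $\xi_s$ be a sum of $s$ independent uniform signs $\pm1$.

We next construct a few advisers, one of which has a large lead on every word. This is a balancing game in the sense of Spencer [19], or a pathological liar game [6, 7], and we use the customary binomial potential. Since we have fewer advisers than the square root of the number of moves, the potential must be split very accurately. We do this by the pigeonhole principle, as in Beck's partial colouring method [3].

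**Lemma 10.** *Let $N,T,R,m,\ell$ be positive integers with $R<T$ and*
$$TNm\le2^m-1,\qquad N\Pr[\xi_{T-R}\ge\ell]>1+mT/R.$$
*There are $2N$ advisers such that on every word of length $T$ one of them has lead at least $\ell$.*

*Proof.* Write bits as signs. We keep $N$ pairs $(z_i,s_i)$, initially $(0,T-R)$. A pair is *active* if $s_i>0$. Put
$$\varphi(z,s)=\Pr[z+\xi_s\ge\ell],\qquad \Phi=\sum_i\varphi(z_i,s_i).$$
For an active pair there is $\delta_i\in[0,1]$ with $\varphi(z_i\pm1,s_i-1)=\varphi(z_i,s_i)\pm\delta_i$.

Before each bit we assign signs $v_i$ to some active pairs. While at least $m$ active pairs have no sign, take $m$ of them. Two different subsets of these have sums of $\delta_i$ within $m/(2^m-1)$ of each other. Remove their common elements. Give the sign $+1$ to the rest of the first subset and $-1$ to the rest of the second. At least one pair receives a sign in each round.

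When this process stops, put $v_i=0$ for all remaining pairs. Fewer than $m$ active pairs have $v_i=0$, and
$$\Big|\sum_{v_i\neq0} v_i\delta_i\Big|\le\frac{Nm}{2^m-1}\le\frac1T .$$
When the bit $y$ arrives, replace each pair with $v_i\ne0$ by $(z_i+v_iy,\ s_i-1)$. Whatever $y$ is, $\Phi$ decreases by at most $1/T$. After $T$ bits we therefore have $\Phi>mT/R$.

A pair that is still active has had $v_i=0$ more than $R$ times. There are at most $mT/R$ such pairs, and each contributes at most 1 to $\Phi$. So some inactive pair contributes a positive amount, which means that $z_i\ge\ell$.

Associate two advisers with each $i$. Both predict $v_i$ if $v_i\ne0$, and they predict opposite signs if $v_i=0$. The average of their leads is $z_i$. ∎

We now construct the trap. For an integer $D$ put
$$\lambda=\ln D,\qquad H=\lceil\sqrt D\,\lambda^4\rceil,\qquad J=\lceil\sqrt D/\lambda\rceil .$$

**Lemma 11.** *Let $D$ be sufficiently large, and let $2H\le S\le D/\lambda^{10}$. Let $\mathcal B\subseteq[D,5D\lambda]$ be a set of integers, any two at least $2H$ apart, that meets every closed subinterval of length $S$. There is a trap with levels in $(\mathcal B+J)\cap[D,5D\lambda]$ in which every leaf $\sigma$ of level $d$ satisfies*
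$$|\sigma|\ge2d+2\sqrt{d\,(\ln(D/S)-7\ln\lambda)} .$$

*Proof.* All implied constants are absolute.

*Parameters.* Put
$$N=\Big\lfloor\frac{D}{4S\lambda^3}\Big\rfloor,\quad T=2D-2H,\quad R=\lceil D/\lambda\rceil,\quad m=\lceil2\log_2D\rceil,$$
$$a=\ln(D/S)-6\ln\lambda,\qquad \ell=\lceil2\sqrt{Da}\,\rceil .$$
Then $4\ln\lambda\le a\le\lambda$ and $\ell^2/(2(T-R))=a+O(1)$. We use the standard estimate
$$\Pr[\xi_s\ge z\sqrt s\,]=\Theta(z^{-1}e^{-z^2/2})\qquad\text{for }1\le z=o(s^{1/6})$$
(see [8, Chapter VII]). It gives
$$N\Pr[\xi_{T-R}\ge\ell]=\Omega\Big(\frac{D}{S\lambda^3}\cdot\lambda^{-1/2}\cdot\frac{S\lambda^6}{D}\Big)=\Omega(\lambda^{5/2}).$$
Also $mT/R=O(\lambda^2)$ and $TNm=O(D^{3/2}\lambda)$, while $2^m\ge D^2$. So Lemma 10 applies.

Take its $2N$ advisers and their negations, and call these $4N$ advisers *types*. Assign types cyclically to the elements of $\mathcal B$ in increasing order. Put $W=4NS$, so that $2H\le W\le D/\lambda^3$. Every closed subinterval of $[D,5D\lambda]$ of length $W$ contains an element of each type.

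We describe the tree and the advisers $P_c$ along an arbitrary branch. The current depth is denoted by $t$.

*First phase.* Each $P_c$ predicts as its type does. The phase ends when some type has lead $H$, or when $t=T$, whichever happens first. The types are closed under negation, so all leads lie in $[-H,H]$ throughout this phase. Hence the numbers of errors of any two advisers differ by at most $H$, and each is at most $(T+H)/2<D$.

At the end of the phase, choose a type with the largest lead. Let $x$ be its lead and $e$ its number of errors, so that $t=2e+x$. Either $x=H$, or $t=T$ and $x\ge\ell$.

Put $c_0=e$. Let $c_1$ be the least element of $\mathcal B$ of the chosen type. For $1\le k<m$, let $c_{k+1}$ be the least element of this type with
$$c_{k+1}\ge2c_k-c_{k-1}+H. \tag{1}$$
We have $c_1\le D+W$, and each gap exceeds the preceding gap by at most $2W$. Thus
$$c_m\le c_1+m(c_1-c_0)+m^2W\le4D\lambda ,$$
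which also shows that all these elements exist. If the first phase ended at $t=T$, then $e\ge D-2H$ and $c_1-c_0\le2W$. In that case
$$c_m\le D+O(D/\lambda). \tag{2}$$

*Second phase.* This phase consists of stages $k=1,2,\dots$. In stage $k$ the adviser $P_{c_k}$ predicts 1 and all other advisers predict 0. Let $u$ be the total number of errors of $P_{c_k}$. Let $v$ be $e$ plus the number of ones in the second phase so far. Thus $v$ is the total number of errors of each $P_{c_j}$ with $j>k$. The stage ends as follows.

- If $t=2c_k+x$, the current node becomes a leaf with owner $c_k$.
- Otherwise, if $u=c_k$, stage $k+1$ begins at the current node.

Suppose that stage $k$ begins at depth $t_k$ with $u=v=e_k$, and put $x_k=t_k-2e_k$. Each bit increases exactly one of $u$ and $v$. So throughout the stage
$$t=x_k+u+v. \tag{3}$$
We claim that
$$x_k\ge x+2^{k-1}-1,\qquad x_k+e_k\ge x+c_{k-1},\qquad e_k<c_k,\qquad t_k<2c_k+x. \tag{4}$$
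This holds for $k=1$. If stage $k$ ends without a leaf, then $t_{k+1}\le2c_k+x-1$, and (3) gives $e_{k+1}=t_{k+1}-x_k-c_k<c_k$. Consequently,
$$x_{k+1}=2x_k+2c_k-t_{k+1}\ge2x_k-x+1,\qquad x_{k+1}+e_{k+1}=x_k+c_k .$$
This proves (4) by induction.

If stage $m$ ended without a leaf, the same calculation would give
$$x+2^m-1\le x_{m+1}\le t_{m+1}<2c_m+x .$$
This is impossible, because $2^m\ge D^2$. So every branch reaches a leaf. A leaf with owner $c$ has length $2c+x$.

*Levels.* We check the hypotheses of Lemma 9. A node at which a stage begins is counted as belonging to that stage.

In the first phase, let $r_c$ be $c$ minus the number of errors of $P_c$. These numbers are nonnegative and at least $H$ apart.

In stage $k$, only $c_k,\dots,c_m$ can be present. Put
$$r_{c_k}=\min\{c_k-u,\ 2c_k+x-t\},\qquad r_{c_j}=c_j-v\quad(j>k).$$
By (3) and (4), $v\le t-x_k-e_k\le t-x-c_{k-1}$. For $k<m$, inequality (1) now gives
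$$r_{c_{k+1}}\ge(2c_k+x-t)+H\ge r_{c_k}+H .$$
The later numbers are at least $H$ apart because the $c_j$ are. Since $r_{c_k}\ge0$, we obtain (R1) and (R3).

Each expression used for $r_c$ is nonincreasing along a branch and decreases when $P_c$ errs. Passing to the minimum at the start of a stage cannot increase it. So (R2) holds.

We have $|\mathcal B|\le D$. For $b\le5D\lambda$, the excess over $b$ in Lemma 9 is therefore $O(\sqrt D/\lambda^2)\le J-1$. Giving a leaf with owner $c$ the level $d=c+J$ produces a trap. Its levels are at most $4D\lambda+J\le5D\lambda$.

*Lengths.* A leaf of level $d$ has length $2d+x-2J$. If $x=H$, the required inequality is clear, since $2\sqrt{d\lambda}=O(\sqrt D\,\lambda)$. Otherwise $x\ge\ell>2J$, and (2) gives $d=D+O(D/\lambda)$. Then
$$(x-2J)^2\ge4Da-4\ell J\ge4da-O(D)\ge4d\,(a-\ln\lambda). \qquad ∎$$

*Proof of Theorem 6.* Apply Lemma 11 with $S=2H$, letting $\mathcal B$ consist of the numbers $D+2Hi$ in $[D,5D\lambda]$. Here $\ln(D/S)=\frac12\lambda-4\ln\lambda-O(1)$. For $D\le d\le5D\lambda$ we have $\lambda\ge\ln d-\ln\ln d-O(1)$. So for large $D$ every leaf of level $d$ satisfies
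$$|\sigma|\ge2d+\sqrt{2d\,(\ln d-23\ln\ln d-O(1))}>2d+\sqrt{2d\,(\ln d-24\ln\ln d)} .$$
A trap with this property and with levels in $[D,5D\ln D]$ can be found from $D$ by exhaustive search. Apply Lemma 8 to these traps, one for each large $D$. ∎

## 4 Matching Inference Algorithms

We use multiplicative weights with a separate learning rate for each expert, as in [12]. The parameter $\theta$ below equals $1/2$ in this section. Other values are needed in Section 5.

**Lemma 12.** *Let $1/2\le\theta<1$, and let $B$ be a strategy. Let countably many strategies $B_j$ be given, with numbers $w_j>0$, $0<\eta_j\le1/2$ and $\theta_j$, where $\sum w_j\le1$. Assume that for each $j$ either $\theta_j=1-\theta$, or $\theta_j=\theta$ and $B_j=B$.*

*There is a strategy $F$ such that on every finite sequence of examples, for every $j$,*
$$E\,\big(\theta_j-\tfrac12\theta^2\eta_j-\eta_j^2\big)\le E_j+\frac{\ln(2/w_j)}{\eta_j},$$
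*where $E$ and $E_j$ are the numbers of errors of $F$ and $B_j$. If the $B_j$ and the parameters are uniformly computable and $\sum w_j$ converges effectively, then $F$ is recursive.*

*Proof.* Keep weights $W_j$, initially $w_j$. Let $l_j(y)$ be 0 if $B_j$ currently predicts $y$, and 1 otherwise. The weights change only when $F$ errs. If the true value is then $y$, multiply $W_j$ by $1+\eta_j(\theta_j-l_j(y))$. The total weight changes by
$$\Delta(y)=\sum_jW_j\eta_j(\theta_j-l_j(y)).$$

At most one value has $\Delta(y)>0$. To see this, take two different values $y,y'$, named so that $B$ does not predict $y'$. Give them probabilities $1-\theta$ and $\theta$. Every $B_j$ then errs with probability at least $\theta_j$. Hence $(1-\theta)\Delta(y)+\theta\Delta(y')\le0$.

At step $t\ge1$, approximate all the $\Delta(y)$ by rationals to within $2^{-t-1}$, using finitely many $j$. Values predicted by none of these $B_j$ receive a common nonpositive approximation. If some approximation exceeds $2^{-t-1}$, predict that value, which is then unique. Otherwise predict 0. An error increases the total weight by at most $2^{-t}$. Thus $W_j\le2$ at all times.

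For $|z|\le1/2$ we have $\ln(1+z)\ge z-z^2/2-|z|^3$. Since $|\theta_j-l_j(y)|\le\theta$, it follows that
$$\ln(2/w_j)\ge\eta_j(\theta_jE-E_j)-\tfrac12\theta^2\eta_j^2E-\eta_j^3E .$$
Divide by $\eta_j$. Under the last assumptions of the lemma, the approximations can be computed. ∎

**Theorem 13.** *Every hierarchy has a strategy $F$ such that, for all large $d$,*
$$F(U_d)\le2d+\sqrt{2d\,(\ln d+O(\ln\ln d))} .$$
*If the hierarchy is effective, $F$ is recursive.*

*Proof.* For all sufficiently large $j$ put
$$d_j=\Big\lceil\frac{j^2}{\ln j}\Big\rceil,\qquad w_j=\frac1{j\ln^2j},\qquad k_j=\ln\frac2{w_j},\qquad \eta_j=2\sqrt{k_j/d_j}.$$
Apply Lemma 12 with $\theta=\theta_j=1/2$ and $B_j=A_{d_j}$. It gives
$$F(U_{d_j})\le\frac{2d_j+2k_j/\eta_j}{1-\eta_j/4-2\eta_j^2}=2d_j+2\sqrt{d_jk_j}+O(k_j). \tag{5}$$
Given $d$, take the least $j$ with $d_j\ge d$. Then $U_d\subseteq U_{d_j}$ and
$$d_j=d+O\big(\sqrt{d/\ln d}\,\big),\qquad k_j=\tfrac12\ln d+O(\ln\ln d).$$
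Substituting these in (5) proves the theorem. ∎

In many hierarchies the complexity of the $j$-th class grows as a power of $j$. The same arguments determine the second term in this case.

**Theorem 14.** *Fix $a\ge1$, and put $\Lambda=\{\lfloor j^a\rfloor:j\ge1\}$ and $\bar a=\max\{a,2\}$. Every hierarchy has a strategy with*
$$F(U_d)\le2d+(2+o(1))\sqrt{d\ln d/\bar a}\qquad\text{for }d\in\Lambda .$$
*There is a hierarchy of 0-1 valued functions on which every strategy has*
$$F(U_d)\ge2d+(2-o(1))\sqrt{d\ln d/\bar a}\qquad\text{for infinitely many }d\in\Lambda .$$

*Proof.* For $a\le2$, the upper bound is Theorem 13. For $a>2$, repeat its proof with $d_j=\lfloor j^a\rfloor$. Then $k_j=(1/a+o(1))\ln d_j$ in (5).

For the lower bound, choose $\mathcal B$ greedily from $(\Lambda-J)\cap[D,5D\lambda]$, with elements at least $2H$ apart. The gaps of $\Lambda$ in the relevant range are at most $D^{1-1/a+o(1)}$. So Lemma 11 applies with $S=D^{1-1/\bar a+o(1)}$. The resulting traps have all their levels in $\Lambda$. Apply Lemma 8. ∎

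For probabilistic strategies we weaken the hypothesis: each level need only have a good probabilistic strategy.

**Theorem 15.** *Every probabilistic hierarchy of 0-1 valued functions has a probabilistic strategy with*
$$F(U_d)\le d+\sqrt{\tfrac12d\ln d}+O\big(\sqrt{d\ln\ln d}\,\big)$$
*for all large $d$. On the hierarchy of Theorem 6, every probabilistic strategy has*
$$F(U_d)\ge d+(1-o(1))\sqrt{\tfrac12d\ln d}$$
*for infinitely many $d$.*

*Proof.* The lower bound follows from Theorem 6 by rounding. For the upper bound we combine strategies in two steps.

First we recall the method of [4, 20] for $N$ strategies with accumulated losses $E_1,\dots,E_N$. Fix $0<\eta\le2$ and put $Z=\sum_ie^{-\eta E_i}$. Let $Z_y\le Z$ be the next value of $Z$ if the true bit is $y$. By convexity, $Z_0+Z_1\le(1+e^{-\eta})Z$. Therefore
$$Z_0Z_1\le Z^2\Big(\frac{1+e^{-\eta}}2\Big)^2\le Z^2e^{-\eta+\eta^2/4}.$$
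The numbers $u_y=\ln(Z/Z_y)/(\eta-\eta^2/4)$ are nonnegative, and $u_0+u_1\ge1$. The prediction $u_0/(u_0+u_1)$ has loss at most $u_y$ on the bit $y$. Summing over the steps bounds the total loss by
$$\frac{E_i+(\ln N)/\eta}{1-\eta/4}\qquad\text{for every }i. \tag{6}$$

For $j\ge1$ put $K_j=\lceil e^{\sqrt j}\rceil$. Let $B_j$ be this combination of the strategies $A_{i^2}$, $1\le i\le N$, where $N=\lceil\sqrt{K_j}\,\rceil$ and $\eta=2\sqrt{(\ln N)/K_j}$.

Given a large $d$, take the least $j$ with $K_j\ge d$. Then $j=O(\ln^2d)$ and $K_j=d+O(d/\ln d)$. Using $i=\lceil\sqrt d\,\rceil$ in (6), we get
$$B_j(U_d)\le d+\sqrt{\tfrac12d\ln d}+O(\sqrt d\,). \tag{7}$$

Next we combine the $B_j$ as in [12]. Start with weights $W_j=j^{-2}$, and put
$$\eta_j=\min\Big\{\tfrac12,\ \sqrt{\ln(2j^2)/K_j}\Big\}.$$
The strategy $F$ outputs the average of the outputs of the $B_j$, with weights $\eta_jW_j$. If $F$ and $B_j$ suffer losses $l$ and $l_j$, multiply $W_j$ by $1+\eta_j(l-l_j)$.

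For a fixed true bit, the loss is an affine function of the output. So $\sum_jW_j$ does not change, and it stays below 2. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(l-l_j)^2\le l+l_j$. Hence the total losses $E$ of $F$ and $E_j$ of $B_j$ satisfy
$$E-E_j\le\eta_j(E+E_j)+\ln(2j^2)/\eta_j .$$
On $U_d$, with $j$ as in (7), this gives $E\le E_j+O(\sqrt{d\ln\ln d}\,)$. ∎

## 5 Both Kinds of Bounds for One Strategy

Theorems 4 and 13 use different strategies. We now determine how far a deterministic strategy can combine their advantages. Put
$$\alpha(F)=\liminf_{d\to\infty}\frac{F(U_d)}d,\qquad \beta(F)=\limsup_{d\to\infty}\frac{F(U_d)}d ,$$
with the convention $1/\infty=0$.

**Theorem 16.**

1. *Let $1<\alpha\le2$ and $1/\alpha+1/\beta=1$. Every hierarchy has a strategy with $\alpha(F)\le\alpha$ and $\beta(F)\le\beta$. It is recursive if the hierarchy is effective and $\alpha$ is rational.*
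2. *The hierarchy of Theorem 6 can be chosen so that $L(U_d)\ge d-1$ for all large $d$, and so that every strategy satisfies*
$$\frac1{\alpha(F)}+\frac1{\beta(F)}\le1 .$$

*Proof.* 1. Let $B$ be the strategy of Theorem 4 for $g(d)=\lfloor\sqrt d\rfloor$. Apply Lemma 12 with $\theta=1/\alpha$. For each $d\ge4$, include $A_d$ with $\theta_j=1/\beta$, and a copy of $B$ with $\theta_j=1/\alpha$. Give both the weight $1/(4d^2)$ and the rate $d^{-1/2}$.

The inequality for $A_d$ gives $F(U_d)\le\beta d+o(d)$. The inequality for the $d$-th copy of $B$ gives $F(U_d)\le\alpha d+o(d)$ for the infinitely many $d$ with $B(U_d)\le d+\sqrt d$.

2. For $D\ge4$, consider the tree in which a branch ends as soon as it contains $D$ ones or has length $2D$. A leaf $\sigma$ has length $D+z$ with $0\le z\le D$. Give it the level $1+\max\{z,\lceil\sqrt D\,\rceil\}$. Let $h_\sigma(\rho)$ be the bit of $\sigma0^\infty$ in position $|\rho|$, counting positions from 0.

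This is a trap. The value $h_\sigma(\rho)$ depends only on $|\rho|$, so a strategy need only err at positions it has not yet seen.

- If $d\le D$, each leaf of level at most $d$ has exactly $D$ ones, all in the first $D+d-1$ positions. Predicting 1 in these positions and 0 elsewhere costs at most $d-1$ errors.
- If $d>D$, predicting 0 costs at most $D\le d-1$ errors.

Interleave these traps with those of Theorem 6, and apply Lemma 8. For every $F$ and $D$ there is $z\le D$ such that $d=1+\max\{z,\lceil\sqrt D\,\rceil\}$ satisfies
$$F(U_{D+1})\ge F(U_d)\ge D+z .$$
In particular, $L(U_{D+1})\ge D$. Moreover,
$$\frac{D+1}{F(U_{D+1})}+\frac d{F(U_d)}\le\frac{D+1+d}{D+z}\le1+O(D^{-1/2}).$$
Let $D$ tend to infinity along a sequence on which $F(U_{D+1})/(D+1)$ tends to $\alpha(F)$. Then $d$ also tends to infinity, and the claim follows. ∎

Finally, we state the deterministic results in the setting of [1].

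**Corollary 17.** *Write $L=L_\tau(n)$.*

1. *Let $(U,\tau)$ be a one-to-one enumerated class with unbounded $L_\tau$. Some recursive strategy has $F_\tau(n)\le2L+(1+o(1))\sqrt{2L\ln L}$ for all large $n$. Some recursive strategy has $F_\tau(n)\le L+o(L)$ for infinitely many $n$.*
2. *There is a one-to-one enumerated class with unbounded $L_\tau$ on which every strategy has $F_\tau(n)\ge2L+(1-o(1))\sqrt{2L\ln L}$ for infinitely many $n$. On this class, the lower limit $\alpha$ and the upper limit $\beta$ of $F_\tau(n)/L_\tau(n)$ always satisfy $1/\alpha+1/\beta\le1$.*

*Proof.* Part 1 follows from Lemma 3 and Theorems 4 and 13. For part 2, use the hierarchy of Theorem 16(2), enumerated as in Lemma 8. An initial segment between $U_d$ and $U_{d+1}$ has $L=d+O(1)$, and the number of errors on it lies between $F(U_d)$ and $F(U_{d+1})$. ∎

The assumption that $\tau$ is one-to-one cannot simply be dropped from part 1. Always $L_\tau(n)\le\log_2n$, whereas repetitions can force every recursive strategy to make linearly many errors [1, Theorem 12]. The best constant in that linear bound is a separate question, which is not treated here.

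Theorems 6 and 13 differ only in the coefficient of $\ln\ln d$ under the square root. I do not know the correct coefficient, or whether a series test like Martin-Löf's describes the exact boundary.
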